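# The minimum error probability of counting a positive density of random sinusoids

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to a factor $N^{o(1)}$, the smallest error probability with which the number of sinusoids in a dense random spectrum can be estimated. The data are a fixed number $K$ of snapshots of $N$ samples. They contain a Poisson number, with mean $\rho N$, of complex sinusoids with unknown independent uniform frequencies. The amplitudes have a regular isotropic density, the noise is white and Gaussian with a known level, and the integrated signal-to-noise ratio (SNR) is of order $N^\gamma$. We find an explicit exponent $\theta=\theta(\rho,K)$ such that, as $N\to\infty$, the minimum error probability tends to one if $\gamma\theta<1$ and equals $N^{1-\gamma\theta+o(1)}$ otherwise. The lower bound holds for every algorithm. It is attained by one singular value decomposition, without estimating any frequency. The exponent does not depend on the amplitude density, and it is unchanged if errors of any fixed size are tolerated.

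**Index Terms**—model order selection, sinusoids in noise, minimum error probability, error exponent, forward–backward smoothing, amplitudes unevenness.

## I. Introduction

This paper concerns the best possible performance in estimating the number of superimposed sinusoids, a basic model order selection (MOS) problem [1], [2]. With several snapshots, it is also the problem of counting sources with a uniform linear array.

Kharin [1] argued that MOS algorithms should be designed to minimize the error probability. He pointed out that no algorithm does so for all signals at once, and he optimized parametric families of penalties instead. He also sought algorithms that avoid a maximum likelihood frequency search and tolerate uneven amplitudes. For a random signal the minimum error probability is well defined. One can then ask how large it is, and whether these two requirements increase it.

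The penalty analyses in [1], [3], [4] treat a fixed set of sinusoids. In a crowded spectrum, neighboring sinusoids also conceal one another, as the simulations in [5] illustrate. Without noise, Wax and Ziskind [6] showed that fewer than $2KN/(2K+1)$ generic sources are identifiable, and rank conditions for spatial smoothing are given in [7], [8]. With noise, worst-case bounds are known for separated frequencies [9] and for prescribed clusters [10], [11]. The closest counting result is due to Liu and Zhang [12], who bound the worst-case resolution limit of one cluster and use a Hankel singular value threshold. For the linear problem with known random nodes, power laws were observed numerically in [13], and square matrices were studied in [14]. These works do not give the error probability of the best algorithm for a random spectrum, where clusters of all sizes occur.

We find the exponent of this probability under assumptions A1–A3 below. For one snapshot and $\rho<2/3$, let $\lambda\in(0,1)$ solve
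$$\frac{3\rho}{\pi}\int_0^\infty\frac{e^{\lambda\tau}}{\cosh\tau}\,d\tau=1 .$$
Then the critical integrated SNR is $N^{3/\lambda+o(1)}$. At larger powers of $N$, the minimum error probability is $N^{1+o(1)}\,\mathrm{SNR}^{-\lambda/3}$.

The proof has two main steps. The first measures the gain from random phases: randomly oriented interpolation conditions on a function with $d$ components cost as much as $1/d$ times as many scalar zeros. The second shows that rare, moderately crowded parts of the spectrum make different orders statistically indistinguishable. The algorithm combines the known ideas of [7] and [12]. The use of potentials to construct multipliers follows Beurling–Malliavin theory [15], and the integration by parts in the lower bound is that of the Bayesian Cramér–Rao inequality [16].

Section II states the model and Section III gives the algorithm. Section IV derives the main theorem from two interpolation theorems. Section V treats uneven amplitudes and large errors. The interpolation theorems are proved in the appendices.

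## II. Problem Formulation

Let $\mathcal T_M=\{-\frac{M-1}2,-\frac{M-1}2+1,\dots,\frac{M-1}2\}$. The observed data are
$$\mathbf x(t)=\frac1{\sqrt N}\sum_{j=1}^{\nu_0}c_j\,e^{2\pi i\xi_jt/N}+\sigma\mathbf n(t)\in\mathbb C^K,\qquad t\in\mathcal T_N. \tag{1}$$
We call the normalized frequencies $\xi_j$ *nodes*. Put
$$d=2K,\qquad \kappa=1+\frac1d,\qquad b_j=(\operatorname{Re}c_j,\operatorname{Im}c_j)=a_jv_j\in\mathbb R^d,$$
where $a_j=|b_j|$. We call the unit vector $v_j$ the *direction* of the node. For $K=1$ it represents the phase. We make three assumptions.

**A1.** The nodes form a Poisson process of intensity $\rho$ on $[0,N)$. Thus $\nu_0$ is Poisson with mean $\rho N$, and the frequencies are independent and uniform.

**A2.** The $b_j$ are independent of each other and of the nodes. Their common density is fixed, rotation invariant, bounded, and of bounded variation on $\mathbb R^d$, and $\mathrm E|b_j|^2<\infty$.

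**A3.** The entries of $\mathbf n(t)$ are independent standard complex Gaussian variables, independent of the signal. The noise level is known, and $\sigma^2=N^{-\gamma}$ with $\gamma>0$.

Examples of A2 are Gaussian amplitudes and the uniform law on $\{1\le|b|\le\mathfrak u\}$ for any $\mathfrak u>1$. The integrated SNR is of order $N^\gamma$, and the SNR per sample is of order $N^{\gamma-1}$.

For an integer $k\ge0$, define
$$p_k=\inf_{\hat\nu}\Pr(|\hat\nu-\nu_0|>k),$$
where the infimum is over all algorithms, including those that use the laws in A1–A3. Thus $p_0$ is the minimum error probability.

The function
$$m(r)=\frac2\pi\int_0^\infty\frac{e^{r\tau}}{\cosh\tau}\,d\tau$$
increases from $1$ to $\infty$ on $[0,1)$. If $\kappa\rho<1$, define $\lambda$ and $\theta$ by
$$\kappa\rho\,m(\lambda)=1,\qquad\theta=\frac{\lambda}{2\kappa}. \tag{2}$$
If $\kappa\rho\ge1$, put $\theta=0$. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line.

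## III. Algorithm Design

Form the forward–backward data
$$\tilde{\mathbf x}(t)=\left(\frac{\mathbf x(t)+\overline{\mathbf x(-t)}}2,\ \frac{\mathbf x(t)-\overline{\mathbf x(-t)}}{2i}\right)\in\mathbb C^d .$$
Let $M_1=\lfloor N/\kappa\rfloor$ and $M_2=N+1-M_1$. Define the $M_1\times dM_2$ block Hankel matrix
$$\mathbf H=N^{-1/2}\big(\tilde{\mathbf x}(t+t')^T\big)_{t\in\mathcal T_{M_1},\,t'\in\mathcal T_{M_2}},$$
with singular values $s_1\ge s_2\ge\cdots$. The algorithm is
$$\hat\nu=\#\{l:\ s_l>\sigma\ln N\}. \tag{3}$$
Equivalently, it minimizes the decision function $R(\nu)=\sum_{l>\nu}s_l^2+\nu\sigma^2\ln^2N$. It uses neither $\rho$ nor the amplitude law.

Let $\mathcal P_M$ be the span of the functions $e^{2\pi itz/N}$, $t\in\mathcal T_M$, with $\|P\|^2=\int_0^N|P(x)|^2dx$. Define
$$\begin{aligned}
A_j&=\min\{\|P\|:\ P\in\mathcal P_{M_1},\ P(\xi_l)=\delta_{jl}\text{ for all }l\},\\
A_j'&=\min\{\|F\|:\ F\in\mathcal P_{M_2}^d,\ v_l^TF(\xi_l)=\delta_{jl}\text{ for all }l\},
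\end{aligned}$$
with $\min\emptyset=\infty$.

**Lemma 1.** *Algorithm (3) satisfies*
$$\Pr(\hat\nu\ne\nu_0)\le\Pr\Big(\sum_j\frac{A_jA_j'}{a_j}\ge\frac1{2\sigma\ln N}\Big)+2dNe^{-(\ln N)^2/d}.$$

*Proof.* Put $e_r(\xi)=N^{-1/2}(e^{2\pi it\xi/N})_{t\in\mathcal T_{M_r}}$. The signal part of $\mathbf H$ is
$$\mathbf H_0=\sum_ja_j\,e_1(\xi_j)\big(e_2(\xi_j)\otimes v_j\big)^T .$$
Each of the $d$ components of the noise part equals $\sum_{l=0}^{N-1}\hat n_l\,e_1(l)e_2(l)^T$, where the $\hat n_l$ are real Gaussian variables of variance $\sigma^2/2$. Its norm is at most $\max_l|\hat n_l|$. Hence the last term in the lemma bounds the probability that the noise part has norm above $\sigma\ln N$.

Suppose all $A_j,A_j'$ are finite. The minimizers give vectors $p_j,f_j$ of norms $A_j,A_j'$ that are biorthogonal to the two families in $\mathbf H_0$. So $\mathbf H_0$ has rank $\nu_0$, and $\mathbf X=\sum_ja_j^{-1}f_jp_j^T$ satisfies $\mathbf H_0\mathbf X\mathbf H_0=\mathbf H_0$. The least nonzero singular value of $\mathbf H_0$ is therefore at least $1/\|\mathbf X\|$. Weyl's inequality completes the proof. ∎

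## IV. Consistency and Performance Analysis

### A. The minimum error probability

**Theorem 1.** *Assume A1–A3. Fix $K,\rho,\gamma,k$, and let $N\to\infty$.*

1. *If $\gamma\theta<1$, then $p_k\to1$.*
2. *If $\gamma\theta\ge1$, then $p_k=N^{1-\gamma\theta+o(1)}$, and algorithm (3) has $\Pr(\hat\nu\ne\nu_0)=N^{1-\gamma\theta+o(1)}$.*

The critical value of $\gamma$ is $1/\theta$. It tends to $2+1/K$ as $\rho\to0$. It tends to infinity as $\rho$ approaches the identifiability limit $2K/(2K+1)$ of [6]. For example, $m(1/2)\approx2.208$, so for $K=1$ and $\rho\approx0.302$ the critical integrated SNR is $N^{6+o(1)}$.

### B. Upper bound

Add a node $\xi_0=0$ with an independent uniform direction, and let $A_0,A_0'$ refer to it.

**Theorem 2.** *Let $\kappa\rho<1$ and $0<s<2\theta$. There is $T_0$ such that, for all large $N$,*
$$\Pr(A_0A_0'>e^T)\le e^{-sT},\qquad T_0\le T\le\gamma\ln N .$$

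*Proof.* See Appendix B-A. ∎

We use the Mecke formula [17]: a Poisson process $\Xi$ with intensity measure $\mu$ satisfies
$$\mathrm E\sum_{p\in\Xi}f(p,\Xi)=\int\mathrm Ef(p,\Xi\cup\{p\})\,d\mu(p),\qquad f\ge0. \tag{4}$$

Put $z_N=1/(2\sigma\ln N)$. Since $s<1$, the indicator of the event in Lemma 1 is at most $\sum_j\min\{1,A_jA_j'/(a_jz_N)\}^s$. By (4) and invariance under frequency shifts, its expectation is at most
$$\rho Nz_N^{-s}\ \mathrm E\max(1,a_0^{-s})\ \mathrm E\min(A_0A_0',z_N)^s. \tag{5}$$
The first expectation is finite by A2. The second is $O(\ln N)$ by Theorem 2. Letting $s\uparrow2\theta$ proves the upper bound in Theorem 1.

### C. Lower bound

The next theorem describes frequencies at which a small change of the signal can be imitated by the surrounding sinusoids.

**Theorem 3.** *Let $\kappa\rho<1$ and $s>2\theta$. There are $c,C$ such that the following holds for all large $T$, with $L=\lceil cT\rceil$. Consider Poisson nodes of intensity $\rho$ in $[-L,L]$, with amplitudes as in A2. There is an event $\mathcal A$ with these properties.*

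1. *It is determined by the numbers of nodes in the intervals $[l,l+1)$, $l\in\mathbb Z$. On it there are at most $L^{3/2}$ nodes, and $\Pr(\mathcal A)\ge e^{-sT}$.*
2. *Given $\mathcal A$, with probability at least $1/2$ there is $x_*\in[-L+2,L-2]$ such that*
$$\max_{|z-x_*|\le1}|F(z)|\le L^C\Big(e^{-T}\sup_{\mathbb R}|F|+\max_j\big(|F(\xi_j)|+|b_j^TF'(\xi_j)|\big)\Big) \tag{6}$$
*for every entire $F:\mathbb C\to\mathbb C^d$ of exponential type at most $\pi$.*

*Proof.* See Appendix B-B. ∎

We now prove the lower bound in Theorem 1, first for $\kappa\rho<1$. Fix $s>2\theta$, an integer $J>2k+1$, and $\epsilon>0$. Apply Theorem 3 with $e^{-T}=\sigma$, so that $L\asymp\ln N$.

*Step 1: the surrounding sinusoids.* Regard the data space as a real Hilbert space. Write $\mathbf E(\xi)b$ for the sinusoid in (1) with parameters $(\xi,b)$. For a data vector $u$, the function $F_u(\xi)=\mathbf E(\xi)^*u$ has exponential type at most $\pi$, and $\sup_{\mathbb R}|F_u|\le|u|$.

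Given the counts in the unit intervals, let $\Theta$ list the parameters of the sinusoids in $[-L,L]$. Their frequencies are independent, and each is uniform on its unit interval. Put $S(\Theta)=\sum_j\mathbf E(\xi_j)b_j$, and let $\mathbf D$ be its Jacobian. Then
$$\mathbf D^*u=\big(F_u(\xi_j),\ b_j^TF_u'(\xi_j)\big)_j .$$
Obtain $\tilde{\mathbf D}$ from $\mathbf D$ by replacing each $\mathbf E(\xi_j)$ with its Taylor polynomial of degree $L$ about the center of its unit interval. On $\mathcal A$, if $\max_ja_j\le L$, then $\|\mathbf D-\tilde{\mathbf D}\|\le L^C\pi^L/L!\le\sigma$.

*Step 2: clusters of different orders.* By A2, the amplitude density is bounded below on some spherical shell. Since $d\ge2$, the sum of $n\le J$ independent vectors uniform on this shell also has a density bounded below on the shell.

Independently of $\Theta$, choose $x$ uniformly in $[-L,L-1]$ and $b$ uniformly in the shell. For $n=1,\dots,J$, form a cluster $\Gamma_n$ of $n$ sinusoids. Its frequencies are uniform on $[x,x+N^{-\epsilon}]$. Its amplitudes are uniform on the shell, conditioned to have sum $b$. If $\mu$ is the intensity measure of the pairs $(\xi_j,b_j)$, the law of $\Gamma_n$ is at most $CN^{\epsilon J}\mu^{\otimes n}$.

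Put $h_n=S(\Gamma_n)-\mathbf E(x)b$ and $U_n=(\tilde{\mathbf D}^*\tilde{\mathbf D}+\sigma^2)^{-1}\tilde{\mathbf D}^*h_n$. Regularized least squares gives the identity
$$V_n:=|U_n|^2+\frac{|h_n-\tilde{\mathbf D}U_n|^2}{\sigma^2}=\sup_{u\ne0}\frac{\langle h_n,u\rangle^2}{|\tilde{\mathbf D}^*u|^2+\sigma^2|u|^2}.$$
Let $\mathcal B$ be the event that $\max_ja_j\le L$ and $V_n\le N^{-\epsilon}$ for all $n\le J$.

The amplitudes of $\Gamma_n$ sum to $b$. So if $|x-x_*|\le1/4$, Cauchy's estimate gives
$$|\langle h_n,u\rangle|\le CN^{-\epsilon}\max_{|z-x_*|\le1}|F_u(z)|.$$
If also $\max_ja_j\le L$, then (6) yields $V_n\le N^{-2\epsilon}L^C$. By A2, $\Pr(\max_ja_j>L\mid\mathcal A)\to0$. Therefore
$$\Pr(\mathcal B\mid\mathcal A)\ge c/L. \tag{7}$$

*Step 3: the clusters are indistinguishable.* Fix counts in $\mathcal A$, and fix $x$, $b$, and the clusters. For a test function $0\le\phi\le1$, put $\Psi(u)=\mathrm E\phi(u+\mathbf E(x)b+\sigma\mathbf n)$. Then $|\nabla\Psi|\le C/\sigma$. On $\mathcal B$ we have $|h_n-\mathbf DU_n|\le2\sigma N^{-\epsilon/2}$, so
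$$\frac{\partial}{\partial\alpha}\Psi(S(\Theta)+\alpha h_n)=U_n\cdot\nabla_\Theta\Psi(S(\Theta)+\alpha h_n)+O(N^{-\epsilon/2}).$$

By Cramer's rule, $U_n$ and $V_n$ are rational functions of $\Theta$ of degree at most $L^C$. On each line parallel to a coordinate axis, every component of $1_{\mathcal B}U_n$ therefore has at most $L^C$ monotone pieces. It is also bounded by $N^{-\epsilon/2}$. Hence the variation of its product with the density of $\Theta$ is at most $L^CN^{-\epsilon/2}$ times the variation of that density on the line. The latter variation integrates over the lines to at most $C$, by A2.

Integrating by parts in $\Theta$, and then over $\alpha\in[0,1]$, we obtain
$$\big|\mathrm E\,1_{\mathcal B}\big[\Psi(S(\Theta)+h_n)-\Psi(S(\Theta))\big]\big|\le L^CN^{-\epsilon/2}. \tag{8}$$

Let $Q_n$ be the law of $\Theta\cup\Gamma_n$ given $\mathcal A\cap\mathcal B$. Consider the pair formed by the number of nodes in $\Theta$ and the noisy signal of $\Theta\cup\Gamma_n$. By (7) and (8), its conditional laws for $n=1,\dots,J$ differ by $o(1)$ in total variation.

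*Step 4: many windows.* Let $\Pi$ be the Poisson law of the sinusoids in $[-L,L]$. Iterating (4) shows that the image of $\Pi\otimes\mu^{\otimes n}$ under taking unions has density $l(l-1)\cdots(l-n+1)$ with respect to $\Pi$, where $l$ is the total number of nodes. Under $Q_n$ we have $l\le L^{3/2}+J$. Hence
$$\Pi\ge q\,\bar Q,\qquad\bar Q=\frac1J\sum_{n=1}^JQ_n,\qquad q=\sigma^sN^{-\epsilon J}L^{-C}.$$

The frequency axis contains $M=\lfloor N/(2L)\rfloor$ disjoint windows of length $2L$. We may generate the signal so that each window is independently drawn from a translate of $\bar Q$ with probability $q$.

If this happens in some window, reveal the first such window, all sinusoids outside it, and the number of nodes in its $\Theta$. It remains to estimate $n$, which is uniform on $\{1,\dots,J\}$ and, by Step 3, asymptotically independent of the available information. Thus
$$p_k\ge\Big(1-\frac{2k+1}J-o(1)\Big)\big(1-(1-q)^M\big),\qquad qM=N^{1-\gamma s/2-\epsilon J+o(1)} .$$
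Taking $s$ close to $2\theta$ and $\epsilon$ small proves part 2. If $\gamma\theta<1$, these choices give $qM\to\infty$, and letting $J\to\infty$ proves part 1.

Finally, let $\kappa\rho\ge1$. Choose $\rho'<1/\kappa$ with $\gamma\theta(\rho',K)<1$. Split the nodes into independent processes of intensities $\rho'$ and $\rho-\rho'$, and reveal the sinusoids of the second. The case already proved gives $p_k\to1$. This completes the proof of Theorem 1. ∎

## V. Amplitudes Unevenness and Large Errors

The global penalties studied in [1, Section VI] deteriorate when the ratio of the largest amplitude to the smallest grows. The bound for algorithm (3) does not involve this ratio.

**Corollary 1.** *Assume A1 and A3, with $\kappa\rho<1$. Let the directions be independent and uniform, and independent of the nodes. For arbitrary moduli $a_j\ge1$, which may depend on $N$, the nodes, and the directions, algorithm (3) has error probability at most $N^{1-\gamma\theta+o(1)}$.*

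*Proof.* Replace each $a_j$ by $1$ in the bound of Lemma 1, and apply (5). ∎

Conversely, Theorem 1 applies to amplitudes uniform on an arbitrarily thin fixed shell. Knowing that the amplitudes are nearly equal therefore does not improve the exponent.

The abridged error probability of [1] compares the true order only with its two neighbors. It is motivated by the expectation that larger errors are much rarer. In the present regime they are not rarer by any power of $N$.

**Corollary 2.** *Assume A1–A3 and $\gamma\theta\ge1$. For every algorithm with error probability $N^{1-\gamma\theta+o(1)}$ and every fixed $k$,*
$$\Pr\big(|\hat\nu-\nu_0|>k\ \big|\ \hat\nu\ne\nu_0\big)=N^{-o(1)} .$$

*Proof.* The unconditional probability is at least $p_k$. Apply Theorem 1. ∎

## VI. Conclusions

For a positive density of random complex sinusoids, a fixed number of snapshots, and a known noise level, we found the exponent of the minimum error probability and the critical SNR exponent. Both are attained without frequency estimation. We did not determine the factor $N^{o(1)}$, and we did not treat real-valued sinusoids or an unknown noise level.

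## Appendix A. Preliminary Results

### A. Polynomials with prescribed zeros

Represent frequencies by $x\in[-N/2,N/2)$. For a large parameter $y_0\le\ln^2N$, define the following functions and extend them periodically:
$$y(x)=y_0+|x|^{1/3},\qquad\chi(x)=\tfrac12\ln\big(1+16y(x)^2/x^2\big).$$
Let $\mathcal G$ be the class of bounded $N$-periodic functions $G$, analytic on $\operatorname{Im}z\ge0$, with
$$g:=\operatorname{Re}G\ge0,\qquad0\le\operatorname{Im}G\le\pi .$$
We write $\int g$ for the integral over one real period.

We use the Schwarz–Pick lemma in this form: an analytic function on the upper half-plane whose imaginary part lies in an interval of length $c\pi$ is $c$-Lipschitz in the hyperbolic metric $|dz|/\operatorname{Im}z$.

**Lemma 2.** *Let $0<\beta<\beta'\le1$, and let $Z$ be a multiset of at most $\beta N$ nonzero frequencies. For large $N$ there are $G\in\mathcal G$ and a polynomial $P$ in $e^{2\pi iz/N}$, of degree less than $\beta'N$, such that $P$ vanishes on $Z$ with multiplicities, $P(0)=1$, and*
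$$\ln\|P\|\le C+\sum_{\zeta\in Z}\big[g(\zeta+iy(\zeta))+\chi(\zeta)\big]-\beta\int g .$$
*The constant depends only on $\beta'-\beta$.*

*Proof.* The function $\ell(z)=\ln|\sin(\pi z/N)|$ is even in $\operatorname{Re}z$ and increasing in $\operatorname{Im}z\ge0$. For $0\le x<N$ and $\operatorname{Im}z>0$, put
$$\Phi_x(z)=\ln\frac{\sin(\pi(z-x)/N)}{\sin(\pi z/N)}=\ln\Big(\cos\frac{\pi x}N-\sin\frac{\pi x}N\cot\frac{\pi z}N\Big).$$
Its imaginary part increases from $0$ to $\pi$ with $x$, and $\operatorname{Re}\Phi_x(i\infty)=0$.

Let $Q=\lceil\beta N\rceil$. Consider measures $\tau=\sum_Z\delta_\zeta+\tau'$, where $\tau'\ge0$ has mass $Q-|Z|$. By the minimax theorem for continuous kernels, there are such a $\tau$ and a probability measure $\omega$ with
$$\max_x\int[\ell(x-\zeta+i)-\ell(\zeta+i)]\,d\tau(\zeta)=\sum_Zg_0(\zeta)+(Q-|Z|)\min_{\mathbb R}g_0, \tag{9}$$
where $g_0(z)=\operatorname{Re}\int\Phi_x(z+i)\,d\omega(x)$.

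The function $g=g_0-\min_{\mathbb R}g_0$ is the real part of an element of $\mathcal G$. Since $g_0$ has mean zero, the right side of (9) equals $\sum_Zg(\zeta)-(Q/N)\int g$. Monotonicity of $\ell$ gives, with $y=y(\zeta)$,
$$g(\zeta)+\ell(\zeta+i)-\ell(\zeta)\le g(\zeta+iy)+\ell(\zeta+i+iy)-\ell(\zeta)\le g(\zeta+iy)+\chi(\zeta). \tag{10}$$

Replace $\tau'$ by unit masses at its quantiles $\zeta_l\in[0,N)$, so that the two distribution functions differ by at most one. Integration by parts shows that $\int\Phi_\zeta(z)\,d(\sum_l\delta_{\zeta_l}-\tau')(\zeta)$ has imaginary part in $[-\pi,\pi]$. Its values at $x+i$ and at $i$ therefore differ by at most $4\ln(1+|x|)$.

Now form
$$\prod_{\zeta\in Z}\frac{\sin(\pi(z-\zeta)/N)}{\sin(-\pi\zeta/N)}\ \prod_l\frac{\sin(\pi(z+i-\zeta_l)/N)}{\sin(\pi(i-\zeta_l)/N)} .$$
At a real point $x$, its log-modulus is at most the sum of (9), $\sum_Z[\ell(\zeta+i)-\ell(\zeta)]$, and $4\ln(1+|x|)$. Multiply it by $e^{\pi iQz/N}$ and by the fifth power of $n^{-1}\sum_{t=0}^{n-1}e^{2\pi itz/N}$, where $n=\lfloor(\beta'-\beta)N/6\rfloor$. This fifth power is at most $C(1+|x|)^{-5}$ in modulus for $|x|\le N/2$. Integrating and using (10) proves the lemma. ∎

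The next lemma is the source of the function $m$ in the upper bound.

**Lemma 3.** *Let $\kappa\rho<1$ and $0<r<\lambda$. There are $\rho_1>\rho$, $\beta<1/\kappa$, and $\eta\in(0,1)$ such that the following holds for large $y_0$ and $N$. Partition one period into intervals $I$, called cells, with $\eta y/4\le|I|\le\eta y$ on $I$. For numbers $n_I\ge0$, put*
$$\mathcal H=\sum_I|I|\,\psi(n_I/|I|),\qquad\psi(u)=\sup_{\tau\ge0}\,[u\tau-\rho_1(e^\tau-1)].$$
*If $\mathcal H\le\sqrt N$, then for every $G\in\mathcal G$,*
$$\sum_I(n_I+d\eta|I|)\,g_I\le\frac{\mathcal H}r+\beta\int g,\qquad g_I:=\sup_{x\in I}g(x+iy(x)). \tag{11}$$
*In particular, taking $G$ to be a large constant gives $\sum_I(n_I+d\eta|I|)\le\beta N$.*

*Proof.* Put $\bar g=N^{-1}\int g$. We first show that
$$\frac1N\int(e^{r_1g}-1)\le m(r_1)(e^{r_1\bar g}-1),\qquad0<r_1<1. \tag{12}$$
This is clear for constant $G$. Otherwise, let $u$ be the Poisson integral, in the strip $|\operatorname{Im}w|<\pi/2$, of $f(\operatorname{Re}w)$, where $f(\tau)=\operatorname{sgn}(\tau)(e^{r_1|\tau|}-1)$. It vanishes on the imaginary axis. By the Phragmén–Lindelöf principle, it majorizes the subharmonic function $e^{r_1\operatorname{Re}w}-1$ in the right half of the strip.

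The mean value property for $u(G-i\pi/2)$ bounds the left side of (12) by $u(\bar g+i\alpha)$ for some $|\alpha|<\pi/2$. This value equals $\mathrm Ef(\bar g+S_\alpha)$, where $S_\alpha$ is symmetric and
$$\Pr(|S_\alpha|\le\tau)=\frac2\pi\arctan\frac{\sinh\tau}{\cos\alpha}.$$
So $|S_\alpha|$ is stochastically at most $|S_0|$, which has density $2/(\pi\cosh\tau)$. Since $\mathrm Ef(S_\alpha)=0$ and $f(\bar g+\tau)-f(\tau)\le e^{r_1|\tau|}(e^{r_1\bar g}-1)$, inequality (12) follows.

Next, uniformly in $\xi$,
$$\frac1\pi\int_{\mathbb R}\frac{y(x)\,dx}{(x-\xi)^2+y(x)^2}\to1\qquad(y_0\to\infty). \tag{13}$$
To see this, substitute $x=\xi+y(\xi)\tau$, and use $|y(x)-y(\xi)|\le|x-\xi|^{1/3}$ and dominated convergence.

Take $r_1$ slightly above $r$. For small $\eta$, Harnack's inequality gives $rg_I\le r_1g(x+iy(x))$ on $I$. Jensen's inequality for the Poisson integral, (13), and (12) then give
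$$\sum_I|I|(e^{rg_I}-1)\le(1+\eta)\int(e^{r_1g}-1)\le(1+\eta)\,m(r_1)N(e^{r_1\bar g}-1).$$
By the definition of $\psi$, we have $rn_Ig_I\le|I|\psi(n_I/|I|)+\rho_1|I|(e^{rg_I}-1)$. The left side of (11) is therefore at most
$$\frac{\mathcal H}r+(\rho_1+d\eta)(1+\eta)\,m(r_1)\,N\,\frac{e^{r_1\bar g}-1}r .$$

Since $\rho m(r)<1/\kappa$, we can choose the parameters and $g_*>0$ so that the second term is at most $\beta_0N\bar g$ whenever $\bar g\le g_*$, with $\beta_0<1/\kappa$. Take $\beta\in(\beta_0,1/\kappa)$. This proves (11) for $\bar g\le g_*$.

If $\bar g>g_*$, apply the same bound to $(g_*/\bar g)G\in\mathcal G$. The left side of (11) is then at most $\bar g\sqrt N/(rg_*)+\beta_0N\bar g\le\beta N\bar g$. ∎

### B. Interpolation in random directions

**Lemma 4.** *Let $f$ be a nonzero complex multilinear form in $n$ independent uniform unit vectors of $\mathbb R^d$, and let $f_{\max}$ be the largest modulus of its coefficients. For $0<s<1$, $\mathrm E|f|^{-s}\le C^nf_{\max}^{-s}$, where $C=C(s,d)$.*

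*Proof.* After multiplying by a phase and taking the real part, we may assume that $f$ is real. For a uniform unit vector $v$, we have $\mathrm E|a^Tv|^{-s}=C|a|^{-s}\le C|a_l|^{-s}$ for each $l$. Apply this to one vector at a time. ∎

The next lemma trades the conditions at $n$ nodes for about $n/d$ poles. A *block* is an interval $B$ with $Y\le|B|\le2Y$. Let $n_B$ be its number of nodes.

**Lemma 5.** *Fix $\Lambda>0$, and let $Y$ be large enough. Using only the nodes and directions in $B$, one can mark each node of $B$ as kept or discarded, and choose a multiset $Z_B\subset B$ and a number $X_B$, with these properties.*

1. *At most $X_B$ nodes are discarded, $|Z_B|+\#\{\text{discarded nodes}\}\le n_B/d+X_B$, and $\mathrm Ee^{\Lambda X_B}\le e^Y$.*
2. *The kept nodes and the points of $Z_B$ number at most $2Y^2$ and lie at distance at least $Y^{7/8}$ from the ends of $B$. Each point of $Z_B$ is the center of $B$ or the midpoint of two consecutive nodes.*
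3. *For a finite or $N$-periodic family of blocks with disjoint interiors, there is a meromorphic $d\times d$ matrix $\mathbf R(z)$ with $v_j^T\mathbf R(\xi_j)=0$ at all kept nodes. Its poles, with their orders, are contained in $Z=\bigcup Z_B$, and $\|\mathbf R(z)\|\le C_Y(1+\operatorname{dist}(z,Z)^{-C_Y})$. Within distance $1$ of any real point not interior to a block, $\|\mathbf R-\mathbf I\|\le1/2$. In the periodic case, $\mathbf R$ is periodic.*

*Proof.* Remove margins of length $Y^{7/8}$ from both ends of $B$, and discard their nodes. Let the affine function $w(z)$ map the rest onto $[-1,1]$. Suppose it contains $n'$ nodes. If $n'>Y^2$, discard them all. Otherwise discard the last few, at most $d-1$, to leave $w_1<\dots<w_n$ with $d\mid n$.

Divide these nodes into consecutive groups of $d$. Let $\zeta_l$ be the midpoint of the first two nodes in group $l$, and let $\Delta_j=\min_{l\ne j}|w_j-w_l|$. Consider the $n\times n$ matrix with rows
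$$\frac{\Delta_j}{2\sqrt n}\ v_j^T\otimes\Big(\frac1{w_j-\zeta_l}\Big)_{l\le n/d}.$$
Each row has norm at most one.

The determinant is multilinear in the $v_j$. Assign the $d$ coordinate vectors, in order, to the nodes of each group. The resulting coefficient is, up to sign, $\prod_j\Delta_j/(2\sqrt n)$ times a product of $d$ Cauchy determinants with interlacing nodes and poles. For $x_1<x_2<x_3<x_4$,
$$(x_3-x_1)(x_4-x_2)\ge(x_4-x_1)(x_3-x_2).$$
By Cauchy's formula, each of these determinants is therefore at least the product of its diagonal entries in modulus. That product is at least $2^{-n/d}$.

The product $\prod_j\Delta_j^{-1/4}$ is at most $C^n\prod_j(w_{j+1}-w_j)^{-1/2}$. Given $n'$, the latter has mean at most $C^{n'}n'!$. Lemma 4 now gives
$$\mathrm E\big(|\det|^{-1/4}\ \big|\ n'\big)\le Y^{5n'},\qquad n'\le Y^2 .$$

Put $\vartheta=\exp(-Y^{1/4})$. While some row is at distance less than $\vartheta$ from the span of the other remaining rows, remove it and discard its node. If $u$ rows are removed, then $|\det|\le\vartheta^u$. By Jensen's inequality,
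$$\mathrm E(e^{\Lambda u}\mid n')\le\exp\big(20\Lambda n'Y^{-1/4}\ln Y\big).$$

Let $p=\lceil\sqrt Y\rceil$. Let $Z_B$ consist of the points $w^{-1}(\zeta_l)$ and of the center of $B$, taken $p$ times. Let $X_B$ be $p$ plus the number of discarded nodes. The count in the margins is an independent Poisson variable of mean $o(Y)$, and $\mathrm E(e^{\Lambda n'};n'>Y^2)\to0$. Hence $\ln\mathrm Ee^{\Lambda X_B}=o(Y)$. This proves properties 1 and 2.

The kept rows have a right inverse of norm at most $\sqrt n/\vartheta$. So for row vectors $f_j$ given at the kept nodes, there is a matrix function, linear in $f$,
$$\mathbf E_B[f](z)=w(z)^{-p}\sum_l\frac{\mathbf C_l}{w(z)-\zeta_l},\qquad\sum_l\|\mathbf C_l\|\le Y^4e^{Y^{1/4}}\max_j|f_j|,$$
such that $v_j^T\mathbf E_B[f](\xi_j)=f_j$.

Within distance $1$ of a real point not interior to $B$, we have $|w|\ge1+Y^{-1/8}/2$, and hence $|w|^{-p}\le|w|^{-2}\exp(-Y^{3/8}/4)$. At a given $z$, the sum of $\|\mathbf E_B[f](z)\|$ over all blocks for which this holds is therefore at most $\frac14\sup_j|f_j|$.

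A Neumann series now solves the equations $v_j^T\sum_B\mathbf E_B[f](\xi_j)=v_j^T$ at all kept nodes, with $\sup_j|f_j|\le2$. The solution is periodic in the periodic case. The matrix $\mathbf R=\mathbf I-\sum_B\mathbf E_B[f]$ has property 3. ∎

Nodes very close to $\xi_0$ are too costly to discard, so we treat them separately. Call $[-y_0,y_0]$ the *core*.

**Lemma 6.** *Fix distinct core nodes $\xi_0=0,\xi_1,\dots,\xi_n$ and matrices $\mathbf R_j$ with $\|\mathbf R_j-\mathbf I\|\le1/2$. Let the directions be independent and uniform. Almost surely there is a $\mathbb C^d$-valued rational function $F_0$ of $e^{2\pi iz/N}$, bounded at $\pm i\infty$, such that*
$$v_j^T\mathbf R_jF_0(\xi_j)=\delta_{0j},\qquad0\le j\le n .$$
*Its only possible pole modulo $N$ is at $2y_0$ and has order at most $n/d$. For $0<s<1$,*
$$\mathrm E\sup_{\operatorname{Im}z=y_0}|F_0(z)|^s\le C^{n+1}\prod_{j=1}^n(y_0/|\xi_j|)^{s/d}.$$

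*Proof.* Put $q=\lfloor n/d\rfloor$. By adding at most $d-1$ auxiliary nodes in $[y_0/2,y_0]$, with independent directions, we may assume that $n+1=d(q+1)$. Let
$$w(z)=\frac{\sin(\pi z/N)}{\sin(\pi(z-2y_0)/N)},\qquad w_j=w(\xi_j).$$
The $w_j$ are distinct, $|\xi_j|/(5y_0)\le|w_j|\le1$, and $|w|\le4$ on $\operatorname{Im}z=y_0$. We seek $F_0$ as a vector polynomial of degree $q$ in $w$. This is a square linear system.

Its determinant and cofactors are multilinear in the vectors $\mathbf R_j^Tv_j$. Write $\Delta(S)$ for the modulus of the Vandermonde determinant of a set $S$. The nonzero coefficients of the determinant have moduli $\prod_l\Delta(S_l)$, over partitions of $\{w_0,\dots,w_n\}$ into $d$ sets of size $q+1$.

A Vandermonde determinant with one power omitted equals the ordinary one times an elementary symmetric function. Hence each cofactor of row $0$ has modulus at most $C^n\prod_l\Delta(S_l)$, for a maximizing partition of $\{w_1,\dots,w_n\}$ with $|S_d|=q$ and all other sizes $q+1$.

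In this partition, some $S_l$ has $\prod_{w\in S_l}|w|\ge\prod_{j\ge1}|w_j|^{1/d}$. Add $w_0=0$ to it. If $l\ne d$, the enlarged set $S$ has $q+2$ elements, and Lagrange's formula gives
$$\sum_{w\in S}\frac{w\prod_{w'\in S_d}(w-w')}{\prod_{w'\in S\setminus\{w\}}(w-w')}=1 .$$
So one element can be moved from $S$ to $S_d$ while dividing the product of Vandermonde determinants by at most $q+2$.

Thus the determinant has a coefficient that is at least $C^{-n-1}\prod_{j\ge1}|w_j|^{1/d}$ times our bound on the cofactors. Passing from $\mathbf R_j^Tv_j$ to $v_j$ changes the largest coefficient by a factor of at most $C^{n+1}$. Cramer's rule and Lemma 4 complete the proof. ∎

## Appendix B. Proofs

### A. Proof of Theorem 2

Choose $s_1>s$ and $r$ with $\kappa s_1<r<\lambda$. Take $\rho_1,\beta,\eta$ from Lemma 3, and fix $\beta'\in(\beta,1/\kappa)$. Put $y_0=\delta T$, where $\delta$ will be small. Constants without a subscript do not depend on $\delta$.

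Choose cells as in Lemma 3, with $\pm y_0$ among their endpoints. Let $n_I$ count the nodes in $I$ other than $\xi_0$, and let $n$ count those in the core. Since $|I|\ge\eta y/4$ on $I$, we have $\sum_Ie^{-c|I|}\le C$ for each $c>0$.

*Exceptional events.* Since $\rho<\rho_1$, Chernoff's bound gives
$$\Pr\big(|I|\psi(n_I/|I|)>\tau\big)\le\min(e^{-\tau},e^{-c|I|}),\qquad\tau\ge0.$$
By independence of the cells, for each $0<\alpha<1$,
$$\mathrm Ee^{\alpha\mathcal H}\le\prod_I(1+Ce^{-c|I|})\le C. \tag{14}$$

Cut each cell outside the core into blocks, and apply Lemma 5 to the periodic extension. Let $\mathcal E$ be the event that $\mathcal H\le\sqrt N$ and $\sum_{B\subset I}X_B\le\eta|I|$ for all these cells. Then
$$\Pr(\mathcal E^c)\le Ce^{-\sqrt N/2}+\sum_Ie^{(1-\Lambda\eta)|I|}.$$
Since $|I|\ge\eta\delta T/4$, we can choose $\Lambda$, and then $Y$, depending on $\delta$, so that $\Pr(\mathcal E^c)\le e^{-T}$ for large $T$.

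*The two interpolants.* Work on $\mathcal E$. A polynomial in $e^{2\pi iz/N}$ of degree less than $M$ becomes an element of $\mathcal P_M$ after multiplication by $e^{-\pi i(M-1)z/N}$. So Lemmas 2 and 3, with $Z$ the set of nodes other than $\xi_0$, give
$$\ln A_0\le C+\mathcal H/r+\sum_{j\ne0}\chi(\xi_j). \tag{15}$$

For $A_0'$, take $\mathbf R$ from Lemma 5. It depends only on the configuration outside the core. Take $F_0$ from Lemma 6 with $\mathbf R_j=\mathbf R(\xi_j)$, and put $K_0=\sup_{\operatorname{Im}z=y_0}|F_0|$.

Let $Z'$ consist of the sets $Z_B$ and the discarded nodes in one period. It has at most $n_I/d+\eta|I|$ points in each cell outside the core. Let $Z$ be $Z'$ together with the point $2y_0$, taken $\lfloor n/d\rfloor$ times. By the Schwarz–Pick lemma, $g(2y_0+iy(2y_0))\le g_I+C$ for each core cell $I$. Hence
$$\sum_{\zeta\in Z}g(\zeta+iy(\zeta))\le\frac1d\sum_I(n_I+d\eta|I|)g_I+Cn .$$
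Also $|Z|\le\beta N/d$. Let $P$ be given by Lemma 2 with parameters $\beta/d$ and $\beta'/d$. Its degree is less than $N/(d+1)\le M_2$.

The product $F=P\,\mathbf RF_0$ has no poles. Since $\mathbf R$ and $F_0$ are bounded at $\pm i\infty$, it is a vector polynomial of degree at most $\deg P$. It satisfies $v_j^TF(\xi_j)=\delta_{0j}$ at the kept nodes because of $\mathbf R$, at the discarded nodes because of $P$, and at the core nodes because of $F_0$.

We estimate its norm on $\operatorname{Im}z=y_0$, where the norm of $P$ is at most $\|P\|$. Returning to the real line costs a factor of at most $e^{2\pi y_0}$. Using (11), we get
$$\ln A_0'\le C_\delta+C(y_0+n)+\frac{\mathcal H}{dr}+\sum_{\zeta\in Z'}\chi(\zeta)+\ln K_0. \tag{16}$$

*Moments.* Put $\chi_I=\sup_I\min(1,y(x)^2/x^2)$ and $\mathcal N=\sum_In_I\chi_I$. Then $n\le\mathcal N$ and $\sum_I|I|\chi_I\le Cy_0$. On $I$, we have $\chi(x)\le\ln^+(y_0/|x|)+C\chi_I$. Adding (15) and (16) gives
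$$A_0A_0'\le C_\delta\exp\Big(\frac{\kappa\mathcal H}r+C\mathcal N+Cy_0\Big)\,K_0\prod_{0<|\xi_j|\le y_0}\frac{y_0}{|\xi_j|}.$$

Raise this to the power $s_1$. Condition on all counts and on the configuration outside the core. By Lemma 6, averaging the last two factors over the core directions gives at most $C^{n+1}\prod(y_0/|\xi_j|)^{\kappa s_1}$. Each core node is uniform on a cell of length at least $\eta y_0/4$, and $\kappa s_1<1$. Averaging over the positions therefore gives at most $C^{n+1}$. Thus
$$\mathrm E\big[(A_0A_0')^{s_1};\mathcal E\big]\le C_\delta e^{Cy_0}\,\mathrm E\exp\big(\kappa s_1\mathcal H/r+C\mathcal N\big).$$

For each fixed $C'$,
$$\mathrm Ee^{C'\mathcal N}=\exp\Big(\rho\sum_I|I|(e^{C'\chi_I}-1)\Big)\le e^{Cy_0}.$$
Since $\kappa s_1/r<1$, Hölder's inequality and (14) bound the moment by $C_\delta e^{C\delta T}$. Hence
$$\Pr(A_0A_0'>e^T)\le C_\delta e^{-(s_1-C\delta)T}+e^{-T}.$$
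Choose $\delta$ with $s_1-C\delta>s$, and then take $T_0$ large. ∎

### B. Proof of Theorem 3

We may assume that $\kappa s<1$. Let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge L\}$. Let $\varphi_\xi$ be a conformal map of $\Omega$ onto the unit disc with $\varphi_\xi(\xi)=0$. For real $\xi$,
$$-\ln|\varphi_\xi(0)|=\mathfrak g(\xi/L),\qquad\mathfrak g(x)=\operatorname{arcosh}(1/|x|).$$
The set $\{\mathfrak g>\tau\}$ has length $2/\cosh\tau$. Hence
$$\int_{-1}^1\mathfrak g=\pi,\qquad\int_{-1}^1(e^{r\mathfrak g}-1)=\pi r\,m(r). \tag{17}$$

*The event.* For an integer $Y$, use the blocks $[lY,(l+1)Y]$ contained in $\{\delta L\le|x|\le(1-\delta)L\}$. Put
$$\mathfrak g_B=\min_{x\in B}\mathfrak g(x/L),\qquad\Sigma=\kappa\sum_Bn_B\mathfrak g_B-\pi L .$$
For fixed $Y$, as $L\to\infty$,
$$\frac1L\ln\mathrm Ee^{u\Sigma}\to\mathcal J(u)=\rho\int_{\delta\le|x|\le1-\delta}(e^{\kappa u\mathfrak g}-1)\,dx-\pi u .$$
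By (17), $\mathcal J'(0)<0$. As $\delta\to0$, we have $\mathcal J(s)\to\pi s(\kappa\rho\,m(\kappa s)-1)>0$. So we can fix $\delta$ such that the convex function $\mathcal J$ has a root $u\in(0,s)$, with $\alpha=\mathcal J'(u)>0$.

The limit $\mathcal J$ is finite and differentiable on $\mathbb R$. The Gärtner–Ellis theorem [18] then states that $\Sigma/L$ lies in any given neighborhood of $\mathcal J'(u)$ with probability at least $\exp\big(L[\mathcal J(u)-u\mathcal J'(u)]-o(L)\big)$.

Choose $\epsilon>0$ with $u<(1-3\epsilon)s$, and put
$$L=\Big\lceil\frac T{(1-3\epsilon)\alpha}\Big\rceil,\qquad\mathcal A=\{\Sigma>(1-\epsilon)\alpha L\}\cap\{\text{at most }L^{3/2}\text{ nodes}\}.$$
The second condition fails with probability at most $e^{-L^{3/2}}$. Hence $\Pr(\mathcal A)\ge e^{-sT}$ for large $T$.

*A weight that is small at zero.* Apply Lemma 5 to these blocks, and define on $\Omega$
$$W(z)=e^{\pi\sqrt{L^2-z^2}}\prod_{\xi_j\text{ kept}}\varphi_{\xi_j}(z)^2\prod_{\zeta\in Z}\varphi_\zeta(z)^{-(d-1)}.$$
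We have $2-(d-1)/d=\kappa$, and $\mathfrak g(x/L)$ varies by $O(1/L)$ on each block. Thus, on $\mathcal A$,
$$-\ln|W(0)|\ge\Sigma-C_\delta\sum_BX_B-o(L),$$
where $C_\delta$ does not depend on $Y$. By Lemma 5,
$$\Pr\Big(C_\delta\sum_BX_B>\epsilon\alpha L\Big)\le\exp\big(2L-\Lambda\epsilon\alpha L/C_\delta\big).$$
Fix $\Lambda$, and then $Y$, so that this is at most $e^{-2sT}$.

Given $\mathcal A$, the following then hold with probability $1-o(1)$:

- $|W(0)|\le e^{-T}$;
- the nodes and block centers are at least $L^{-4}$ apart;
- all $a_j\ge L^{-4}$.

The last two statements follow from union bounds, conditionally on the counts. Assume that all three hold.

*Choice of $x_*$.* Let $x_*$ minimize $|W|$ among $0$ and the endpoints of the blocks. We claim that
$$|W(z)|\le L^Ce^{-T},\qquad|W(z)|\le L^C|W(z')| \tag{18}$$
whenever $|z-x_*|\le1$ and $z'$ lies on a circle of radius $L^{-5}$ about a kept node.

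By scaling, $\ln|\varphi_\xi(z)|-\ln|z-\xi|$ has gradient $O(1/L)$ for $|z|,|\xi|\le(1-\delta/2)L$. There the exponent $\pi\sqrt{L^2-z^2}$ has bounded derivative. Each block contains a bounded number of zeros and poles of $W$. So those at distance more than $3Y$ contribute $O(\ln L)$ to the gradient of $\ln|W|$.

The nearer zeros and poles are bounded in number. They are at distance at least $1$ from $z$ and from all block endpoints, and at least $L^{-5}$ from $z'$. It follows that $|W(z)|\le L^C|W(x_*)|$, and that $|W(z')|$ is at least $L^{-C}$ times the value of $|W|$ at an endpoint of its block. The minimality of $x_*$ gives (18).

*The inequality.* We may assume that $F$ is bounded on $\mathbb R$. Put
$$f=\frac{(\operatorname{adj}\mathbf R)\,F}{W},$$
where $\operatorname{adj}$ denotes the adjugate. The poles of $\operatorname{adj}\mathbf R$ have at most $d-1$ times the orders in $Z$, so they cancel. Thus $f$ has at most double poles at the kept nodes and no other poles in $\Omega$.

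We have $|F(z)|\le e^{\pi|\operatorname{Im}z|}\sup_{\mathbb R}|F|$ and $\operatorname{Re}\sqrt{L^2-z^2}\ge|\operatorname{Im}z|$. Hence $\limsup|f|\le C\sup_{\mathbb R}|F|$ at the boundary of $\Omega$, including infinity. For $|z-x_*|\le1$, Cauchy's formula in the coordinate $\varphi_z$ gives
$$|f(z)|\le C\sup_{\mathbb R}|F|+\sum_{\xi_j\text{ kept}}\Big|\operatorname{Res}_{\xi_j}\Big(f\,\frac{\varphi_z'}{\varphi_z}\Big)\Big|. \tag{19}$$

Since $v_j^T\mathbf R(\xi_j)=0$, every row of $\operatorname{adj}\mathbf R(\xi_j)$ is a multiple of $v_j^T$. By Lemma 5, $\mathbf R$ and $\mathbf R'$ have norm at most $L^C$ at $\xi_j$. Therefore the value and the first derivative of $(\operatorname{adj}\mathbf R)F$ at $\xi_j$ are bounded by
$$L^C\big(|F(\xi_j)|+|v_j^TF'(\xi_j)|\big).$$
The residue in (19) depends on $(\operatorname{adj}\mathbf R)F$ only through these two vectors. Replace this function by its linear Taylor polynomial, and integrate over the circle of radius $L^{-5}$ about $\xi_j$. On that circle, $|\varphi_z'/\varphi_z|\le C$ and, by (18), $1/|W|\le L^C/|W(z)|$.

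Finally, $\|\mathbf R(z)-\mathbf I\|\le1/2$ gives $|F(z)|\le C|W(z)||f(z)|$. Combining this with (18), (19), and $a_j\ge L^{-4}$ proves (6). ∎
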